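# A Short Proof of Exactness for the Recursive Vessel Speed Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

A ship must visit a fixed sequence of ports within given time windows, and its fuel cost per unit of distance is a convex non-decreasing function of speed, the same on every leg. Hvattum, Norstad, Fagerholt, and Laporte proved that a recursive algorithm solves every feasible instance in quadratic time. We give a shorter proof. It rests on one fact: clipping a feasible schedule to a suitable band around the constant-speed schedule preserves feasibility and does not increase cost.

**Keywords:** maritime transportation; speed optimization; time windows; convexity

## 1. INTRODUCTION

Sailing slowly saves fuel and reduces emissions, but port appointments limit how slowly a ship can sail. The speed optimization problem (SOP) of Fagerholt, Laporte, and Norstad [4] asks for the cheapest way to keep all appointments along a given route.

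The route visits nodes $0,\dots,n$, and leg $i$, from node $i$ to node $i+1$, has length $d_i>0$. Node $i$ must be reached during the window $W_i=[\underline t_i,\bar t_i]$, where $W_0$ and $W_n$ are single points. Sailing at speed $v$ costs $c(v)$ per unit of distance. As in [6], we assume throughout that $c:[0,\bar v]\to\mathbb R$ is convex and non-decreasing. The problem is to choose a *schedule* $t=(t_0,\dots,t_n)$ of arrival times, with corresponding speeds $v_i$, so as to

$$\text{minimize } z(t)=\sum_{i=0}^{n-1}d_i\,c(v_i) \tag{1}$$

subject to

$$t_i\in W_i \qquad i=0,\dots,n, \tag{2}$$

$$t_{i+1}-t_i=d_i/v_i,\quad 0<v_i\le\bar v \qquad i=0,\dots,n-1. \tag{3}$$

Algorithm 1 is the method of Norstad, Fagerholt, and Laporte [9], written in terms of arrival times. It tries a constant speed. If some window is missed, it fixes the arrival time at a node of largest violation and treats the two parts of the route separately. We write $D_i=d_0+\dots+d_{i-1}$ and denote the computed schedule by $a$. The first call is *OptimizeSpeed*$(0,n)$, with $a_0=\bar t_0$ and $a_n=\bar t_n$, and the final speeds are $d_i/(a_{i+1}-a_i)$.

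---

**Algorithm 1** *OptimizeSpeed*$(s,e)$

1. Set $\rho\leftarrow(a_e-a_s)/(D_e-D_s)$.
2. For $i=s,\dots,e$, set $r_i\leftarrow a_s+\rho\,(D_i-D_s)$ and $b_i\leftarrow\max\{0,\ r_i-\bar t_i,\ \underline t_i-r_i\}$.
3. Set $\beta\leftarrow\max\{b_s,\dots,b_e\}$.
4. If $\beta=0$, set $a_i\leftarrow r_i$ for $s<i<e$ and return.
5. Choose any $p$ with $b_p=\beta$, and set $a_p$ to the point of $W_p$ nearest to $r_p$.
6. Call *OptimizeSpeed*$(s,p)$ and *OptimizeSpeed*$(p,e)$.

---

Hvattum et al. [6] proved that this algorithm is exact and runs in $O(n^2)$ time. They first show by an exchange argument that constant speed is optimal without intermediate windows. To justify step 5 for a late arrival, they select an optimal solution whose arrival times cannot be postponed at no cost. They then locate a second node, before or after $p$ according to the case, whose violation would exceed $\beta$. Early arrivals are left to an analogous argument. Kramer et al. [7] treat a variant with a free departure time and a specific smooth cost. They derive a contradiction from the Karush–Kuhn–Tucker conditions, using the nearest tight deadline on each side of $p$.

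Further exact algorithms for strictly convex costs appear in [5, 10]. Splitting at a largest violation has also been justified for more general resource allocation problems [12, 14], although our detailed comparison is only with the proofs in [6, 7]. The existence of one solution that is optimal for a whole class of convex costs is the classical taut string phenomenon [13], and it leads in [11] to an $O(n\log n)$ algorithm for the SOP.

Our proof takes an *arbitrary* feasible schedule and moves every arrival time $t_i$, all at once, to the nearest point of $[r_i-\beta,r_i+\beta]$. When $\beta=0$ this yields the schedule of step 4, and when $\beta>0$ it yields the arrival time fixed in step 5. One statement therefore replaces Propositions 1–3 of [6]. There is no optimal solution to select, no second node to locate, no multiplier or small perturbation, and no distinction between early and late arrivals. The only result used without proof is Jensen's inequality for finite sums.

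Clipping is a classical device, and the convexity inequality (5) below is not new. Inequalities of this type appear in nonlinear semigroup theory [1, 3], with the same clipping operation in [2, Theorem 1.3], and they are closely related to translation submodularity in discrete convex analysis [8]. Our contribution is the observation that clipping at the largest violation respects every window and proves the algorithm exact. We know of no earlier proof along these lines.

Section 2 illustrates the operation, and Section 3 contains the complete proof.

## 2. EXAMPLE

Table 1 describes a route with four legs of unit length, $\bar v=1$, and $c(v)=v^2$. We call the reciprocal of a speed a *pace*. The constant-speed schedule $r$ has pace $\rho=4$ and misses only the window of node 1, by $\beta=1$. The algorithm therefore fixes $a_1=3$.

TABLE 1. A feasible schedule $t$ and its clipped version $t'$, with their paces $w$ and $w'$.

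| $i$ | $W_i$ | $r_i$ | $[r_i-\beta,r_i+\beta]$ | $t_i$ | $t'_i$ | $w_i$ | $w'_i$ |
|---|---|---|---|---|---|---|---|
| 0 | {0} | 0 | [−1, 1] | 0 | 0 | 1 | 3 |
| 1 | [1, 3] | 4 | [3, 5] | 1 | 3 | 6 | 4 |
| 2 | [6, 10] | 8 | [7, 9] | 7 | 7 | 7 | 6 |
| 3 | [11, 15] | 12 | [11, 13] | 14 | 13 | 2 | 3 |
| 4 | {16} | 16 | [15, 17] | 16 | 16 | | |

Clipping $t$ moves every pace toward 4 and lowers the cost from about 1.30 to about 0.31. It also gives $t'_1=3$, in agreement with the algorithm. The recursive calls find no further violation and return $a=(0,3,22/3,35/3,16)$, whose cost is about 0.27.

## 3. ANALYSIS OF ALGORITHM 1

Consider a call *OptimizeSpeed*$(s,e)$, and let $\rho$, $r$, and $\beta$ be as computed in that call. Let $P(s,e)$ be the SOP on nodes $s,\dots,e$, with the end times fixed at $a_s\in W_s$ and $a_e\in W_e$. Costs, sums, and means refer to the legs of this subproblem, and means are weighted by the lengths $d_i$.

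A schedule $t$ has paces $w_i=(t_{i+1}-t_i)/d_i$, whose mean is $\rho$ whenever $t$ has the prescribed end times. Constraints (3) say that each $w_i$ lies in $I=[1/\bar v,\infty)$, and the cost is

$$z(t)=\sum_i d_i\,g(w_i),\qquad\text{where } g(w)=c(1/w).$$

The function $g$ is convex on $I$, being a non-decreasing convex function of the convex function $1/w$.

**Proposition 1.** *Let $t$ be feasible for $P(s,e)$, and let $t'_i$ be the point of $B_i=[r_i-\beta,r_i+\beta]$ nearest to $t_i$, for $i=s,\dots,e$. Then $t'$ is feasible for $P(s,e)$ and $z(t')\le z(t)$.*

**Proof.** The end times do not move, since $t_s=r_s$ and $t_e=r_e$. The distance from $r_i$ to $W_i$ is $b_i\le\beta$, so $B_i$ contains a point of $W_i$. As $t'_i$ lies between that point and $t_i\in W_i$, we have $t'_i\in W_i$.

Next, $t'_i-r_i=\varphi(t_i-r_i)$, where $\varphi(x)=\max\{-\beta,\min\{x,\beta\}\}$. All difference quotients of $\varphi$ lie in $[0,1]$. Subtracting the identities for nodes $i+1$ and $i$ and dividing by $d_i$, we find that the paces of $t'$ satisfy $w'_i-\rho=\theta_i(w_i-\rho)$ for some $\theta_i\in[0,1]$. That is,

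$$w'_i=\theta_i w_i+(1-\theta_i)\rho. \tag{4}$$

The interval $I$ contains all the $w_i$, hence their mean $\rho$, and hence each $w'_i$. Thus $t'$ is feasible.

Finally, put $w''_i=w_i+\rho-w'_i=(1-\theta_i)w_i+\theta_i\rho\in I$. Adding the convexity inequalities for $g(w'_i)$ and $g(w''_i)$ gives

$$g(w'_i)+g(w''_i)\le g(w_i)+g(\rho). \tag{5}$$

Since $w$ and $w'$ have mean $\rho$, so does $w''$. By (5) and then Jensen's inequality,

$$z(t)-z(t')\ \ge\ \sum_i d_i\bigl(g(w''_i)-g(\rho)\bigr)\ \ge\ 0. \qquad ∎$$

**Proposition 2.** *If $c$ is convex and non-decreasing on $[0,\bar v]$ and problem (1)–(3) is feasible, then Algorithm 1 returns an optimal schedule, however ties are broken in step 5.*

**Proof.** We show by induction on $e-s$ that *OptimizeSpeed*$(s,e)$ solves $P(s,e)$ whenever this problem is feasible. Let $t$ be any feasible schedule for $P(s,e)$, and let $t'$ be as in Proposition 1. Since $z(t')\le z(t)$, it suffices to show that the output $(a_s,\dots,a_e)$ is feasible and costs at most $z(t')$.

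If $\beta=0$, then $t'=r$, which is the output. This covers the base case $e-s=1$, because $b_s=b_e=0$.

If $\beta>0$, then $s<p<e$. The window $W_p$ is at distance exactly $\beta$ from $r_p$, so $B_p\cap W_p=\{a_p\}$, and therefore $t'_p=a_p$. Hence $(t'_s,\dots,t'_p)$ is feasible for $P(s,p)$, and $(t'_p,\dots,t'_e)$ is feasible for $P(p,e)$. By induction, the two recursive calls return feasible schedules that cost no more than these two parts. Joined at $p$, they form a feasible schedule of cost at most $z(t')$. ∎

**Proposition 3.** *Algorithm 1 performs $O(n^2)$ arithmetic operations and comparisons.*

**Proof.** A node chosen in step 5 is interior to the current call and to no later call. Step 5 is therefore executed at most $n-1$ times, and there are at most $2n-1$ calls. Each call takes $O(n)$ operations, excluding its recursive calls. ∎

## REFERENCES

[1] P. Bénilan and M.G. Crandall, "Completely accretive operators," Semigroup theory and evolution equations (Delft, 1989), Dekker, New York, 1991, pp. 41–75.

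[2] G. Brigati and I. Hartarsky, The normal contraction property for non-bilinear Dirichlet forms, arXiv:2205.02928, 2022.

[3] F. Cipriani and G. Grillo, Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces, J Reine Angew Math 562 (2003), 201–235.

[4] K. Fagerholt, G. Laporte, and I. Norstad, Reducing fuel emissions by optimizing speed on shipping routes, J Oper Res Soc 61 (2010), 523–529.

[5] Q. He, X. Zhang, and K. Nip, Speed optimization over a path with heterogeneous arc costs, Transp Res B 104 (2017), 198–214.

[6] L.M. Hvattum, I. Norstad, K. Fagerholt, and G. Laporte, Analysis of an exact algorithm for the vessel speed optimization problem, Networks 62 (2013), 132–135.

[7] R. Kramer, N. Maculan, A. Subramanian, and T. Vidal, A speed and departure time optimization algorithm for the pollution-routing problem, Eur J Oper Res 247 (2015), 782–787.

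[8] K. Murota, Discrete convex analysis, SIAM, Philadelphia, 2003.

[9] I. Norstad, K. Fagerholt, and G. Laporte, Tramp ship routing and scheduling with speed optimization, Transp Res C 19 (2011), 853–865.

[10] S. Schaudt and T. Bektaş, Sequence and speed optimization, INFORMS J Comput, doi:10.1287/ijoc.2024.1047.

[11] M.H.H. Schoot Uiterkamp, M.E.T. Gerards, and J.L. Hurink, On a reduction for a class of resource allocation problems, arXiv:2008.11829, 2020.

[12] T. van der Klauw, M.E.T. Gerards, and J.L. Hurink, Resource allocation problems in decentralized energy management, OR Spectrum 39 (2017), 749–773.

[13] A.F. Veinott, Jr., Least d-majorized network flows with inventory and statistical applications, Manage Sci 17 (1971), 547–567.

[14] Z. Wu, K. Nip, and Q. He, A new combinatorial algorithm for separable convex resource allocation with nested bound constraints, INFORMS J Comput 33 (2021), 1197–1212.
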